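\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of the Third-Order Achievability Bound for Universal Variable-to-Fixed Length Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit universal variable-to-fixed length lossy compression of finite-alphabet memoryless sources. Iri stated a third-order upper bound on the $\epsilon$-coding rate of a dictionary that covers the type classes whose length times empirical lossy rate is about to cross a threshold $\gamma$. That dictionary is infinite except in a trivial case. We repair it by adding $1/\gamma$ to the empirical rate, and give a short, self-contained proof of the bound for the code that ends each phrase at such a type class. We assume that the rate-distortion function has a bounded Hessian near each source in the class and a bounded slope in the distortion level $D>0$. The second condition is automatic when every letter has a zero-distortion reproduction. The dictionary size is bounded by one integral in polar coordinates, and the overflow probability by one estimate for a random walk.
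\end{abstract}

\section{Introduction}
A $D$-semifaithful variable-to-fixed (VF) length code cuts a source stream into phrases and represents each phrase, within distortion $D$, by one of $M$ dictionary words. Every phrase costs $\log M$ bits, so a good code produces long phrases. We study the universal problem, in which one dictionary must serve a whole class of memoryless sources over a finite alphabet $\cX$.

Lossless VF length coding goes back to Tunstall \cite{tunstall}. Its universal versions \cite{lawrence,tjalkens,merhav} end a phrase when some measure of its complexity reaches a threshold. Iri and Kosut \cite{iriVF} studied the third-order term of such codes under the $\epsilon$-coding rate, the smallest rate that is exceeded with probability at most $\epsilon$. For lossy block coding, Yu and Speed \cite{yuspeed} bounded the redundancy of universal $D$-semifaithful codes. For a known source, the dispersion was found in \cite{ingber,kostina} and the third-order term in \cite{tan}.

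Iri \cite{iri} carried the threshold construction over to lossy compression. The dictionary there consists of coverings of \emph{transitional} type classes, those which one more letter can push over the threshold. Under a bound $C_H$ on the Hessian of the rate-distortion function, \cite[Theorem 2]{iri} states that the $\epsilon$-coding rate is at most
\begin{equation}\label{eq:bound}
R(P,D)+\sigma(P,D)\sqrt{\frac{R(P,D)}{\log M}}\,Q^{-1}(\epsilon)+C\,R(P,D)\frac{\log\log M}{\log M}+\cO\left(\frac1{\log M}\right)
\end{equation}
with $C=\Upsilon+|\cX|-1+C_H(1+|\cX|)$. Here $\sigma^2$ is the dispersion, $Q$ is the standard normal tail, and $\Upsilon$ is the constant of the type covering lemma. Much of the argument concerns the dictionary size. It uses the distortion-ball asymptotics of \cite{yangzhang} to bound the codeword lengths, and then a count of the transitional types of each length, whose proof is omitted with a reference to \cite{kosut}.

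We count the types of all lengths at once. As a function of the letter counts, the thresholded quantity is Lipschitz and homogeneous of degree one. The transitional types therefore lie in a shell of relative thickness $\cO(1/\gamma)$ along every ray, and one integral bounds the dictionary size. No distortion-ball asymptotics, linear bound on the codeword lengths, or count at a fixed length is needed. Under the two regularity conditions of Sec.~\ref{sec:main}, we obtain \eqref{eq:bound} with $C=\Upsilon+|\cX|-1+C_H|\cX|$. The cases $\sigma(P,D)=0$ and $R(P,D)=0$ are included.

The construction in \cite{iri} needs one repair and one clarification. As defined there, the dictionary is infinite unless $R(\cdot,D)\equiv0$, so we add $1/\gamma$ to the empirical rate. Also, phrases must end at a transitional type, as they do in the analysis in \cite{iri}, rather than at the first accidental match with a dictionary word. Appendix~\ref{app:original} justifies both points.

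Several ingredients are borrowed. Types of a fixed length are counted by comparison with a volume in \cite{kosut,iriFV}. The Taylor expansion followed by a normal approximation is from \cite{ingber} and is also used in \cite{iri}. Our random walk estimate is a form of a result of Rogozin \cite{rogozin}. We prove that estimate and the type covering lemma here, so only textbook facts are quoted.

Sec.~\ref{sec:notation} fixes notation and Sec.~\ref{sec:code} describes the code. The theorem is stated in Sec.~\ref{sec:main}. Sec.~\ref{sec:prelim} contains two lemmas, Sec.~\ref{sec:proof} proves the theorem, and Sec.~\ref{sec:conclusion} concludes.

\section{Notations and Problem Statement}\label{sec:notation}
As in \cite{iri}, the source and reproduction alphabets are both $\cX=\{1,\dots,k\}$. We write $\log$ for the base-2 logarithm. For $z\in\mathbb R^k$, $|z|$ is the $\ell_1$ norm and $\|z\|$ is the Euclidean norm, and $e_x$ is the $x$-th unit vector. We identify a type class with its vector of letter counts $v\in\mathbb Z_{\ge0}^k$. Its sequences have length $|v|$ and empirical distribution $v/|v|$. The source $X_1,X_2,\dots$ is i.i.d.\ with an unknown distribution $P$ from a class $\cP$, and $V_m$ is the count vector of $X^m=X_1\cdots X_m$.

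Fix a distortion measure $d:\cX\times\cX\to[0,d_{\max}]$ and a level $D>0$. A word $y^n$ \emph{covers} $x^n$ if $\sum_i d(x_i,y_i)\le nD$. The rate-distortion function of a distribution $p$ is
\[
R(p,D)=\min\{I(X;Y): X\sim p,\ \EE\, d(X,Y)\le D\}.
\]
A VF length code $\phi$ has a dictionary of at most $M$ words. It parses a prefix of the stream, of length $\ell^\phi$, and sends the index of a word that covers this prefix. For $\epsilon\in(0,1)$, its $\epsilon$-coding rate is
\[
R_M(\epsilon,\phi,P)=\inf\left\{r:\ \PP\left(\frac{\log M}{\ell^\phi}\ge r\right)\le\epsilon\right\}.
\]

\noindent\textbf{Problem Statement:} Bound $R_M(\epsilon,\phi,P)$ as $M\to\infty$ for a code that does not depend on $P$. We do so through the immediate implication
\begin{equation}\label{eq:reduction}
\PP(\ell^\phi<n)\le\epsilon\quad\Longrightarrow\quad R_M(\epsilon,\phi,P)\le\frac{\log M}{n}.
\end{equation}

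\section{Code Construction}\label{sec:code}
Let $\gamma$ be a large threshold, to be chosen in Sec.~\ref{sec:threshold}. On $[0,\infty)^k$ define $G(0)=0$ and
\begin{equation}\label{eq:G}
G(z)=|z|\left(R\Big(\frac{z}{|z|},D\Big)+\frac1\gamma\right).
\end{equation}
Note that $G(tz)=tG(z)$ for $t\ge0$. A type $v$ is \emph{transitional} if
\[
G(v)\le\gamma<G(v+e_x)\quad\text{for some }x\in\cX.
\]
Without the term $1/\gamma$ in \eqref{eq:G}, this is the definition in \cite[Eq.~(3)]{iri}. Let $\cA$ be the set of transitional types, and let $\cC(v)$ be a covering of the type class $v$ as in Lemma~\ref{lem:cover} below. The dictionary is
\[
\cD=\bigcup_{v\in\cA}\cC(v).
\]
The encoder $\phi_\cD$ reads the stream until the time
\[
\tau=\min\{m:V_m\in\cA\}
\]
and sends the index of a word of $\cC(V_\tau)$ that covers $X^\tau$. It needs no look-ahead. Every stream is parsed: $G(V_m)$ starts at $0$ and is at least $m/\gamma$, and the type just before it first exceeds $\gamma$ is transitional.

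\section{Main Result}\label{sec:main}
We use two regularity conditions.
\begin{itemize}
\item[(A1)] For every distribution $p$, $R(p,D)$ is finite and its right derivative in $D$ is at least $-\Lambda$, where $\Lambda<\infty$ does not depend on $p$.
\item[(A2)] In a neighborhood of each $P\in\cP$, $R(\cdot,D)$ is twice differentiable and its Hessian has Frobenius norm at most $C_H$.
\end{itemize}
Condition (A1) is the bounded-slope hypothesis of \cite[Lemma 1]{iri}, taken over all types. It holds whenever $D>D_0:=\max_x\min_y d(x,y)$, and in particular when $d(x,x)=0$ for all $x$. Indeed, $R(p,\cdot)$ is convex and nonnegative and $R(p,D_0)\le\log k$, so we may take $\Lambda=(\log k)/(D-D_0)$. For $D<D_0$, some constant stream cannot be covered at all. Condition (A2) is the Hessian hypothesis in the form used in \cite[Eq.~(24)]{iri}.

The following classical lemma \cite{berger,yuspeed} defines the constant $\Upsilon$. Appendix~\ref{app:cover} proves it with $\Upsilon=5k^2+2$.

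\begin{Lemma}[Type Covering]\label{lem:cover}
Assume (A1). There is a constant $\Upsilon$ such that, for all large $n$, every type class $v$ of length $n$ is covered by a set $\cC(v)\subseteq\cX^n$ with
\begin{equation}\label{eq:cover}
|\cC(v)|\le n^{\Upsilon}\,2^{nR(v/n,D)}.
\end{equation}
\end{Lemma}

Any such $\Upsilon$ is nonnegative, because a constant sequence has rate zero and still needs one word. Following \cite{ingber}, let $R'(x)$ be the partial derivative of $R(p,D)$ with respect to $p(x)$ at $p=P$, and let $\sigma^2(P,D)=\operatorname{Var}R'(X_1)$.

\begin{Theorem}\label{thm:main}
Assume (A1) and (A2), and take any $\Upsilon$ and any coverings for which Lemma~\ref{lem:cover} holds. For large $M$, the threshold \eqref{eq:gamma}, which depends on neither $P$ nor $\epsilon$, gives $|\cD|\le M$. For every $P\in\cP$ and $\epsilon\in(0,1)$, the resulting code satisfies
\[
R_M(\epsilon,\phi_\cD,P)\le R(P,D)+\sigma(P,D)\sqrt{\frac{R(P,D)}{\log M}}\,Q^{-1}(\epsilon)+C\,R(P,D)\frac{\log\log M}{\log M}+\cO\left(\frac1{\log M}\right),
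\]
where $C=\Upsilon+k-1+kC_H$. The constant in the last term may depend on $P$ and $\epsilon$.
\end{Theorem}

\begin{Remark}
Apart from differentiability at $P$, we use (A2) only through the Taylor bound
\begin{equation}\label{eq:taylor}
R(p,D)\le R(P,D)+\sum_x\big(p(x)-P(x)\big)R'(x)+C_H\|p-P\|^2\qquad\text{for $p$ near $P$}.
\end{equation}
The last term has a factor of two to spare. Hence, when $C_H>0$, it is enough that $R(\cdot,D)$ be twice differentiable at $P$ and satisfy the Hessian bound at $P$ itself.
\end{Remark}

\section{Preliminary Results}\label{sec:prelim}

\begin{Lemma}[Lipschitz Property]\label{lem:lip}
Assume (A1) and put $L=1+\Lambda(D+d_{\max})$. For $\gamma\ge1$ and $z,z'\in[0,\infty)^k$,
\[
|G(z)-G(z')|\le L|z-z'|.
\]
\end{Lemma}

\begin{proof}
We use the Lagrangian form of the rate-distortion function \cite{berger,blahut}. By convexity in $D$,
\[
R(p,D)=\max_{\lambda\ge0}\ \min_{P_{Y|X}}\big[I(X;Y)+\lambda(\EE\, d(X,Y)-D)\big].
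\]
The maximum is attained at minus the right derivative of $R(p,\cdot)$ at $D$, which is at most $\Lambda$. Write $I(X;Y)=\min_q\sum_x p(x)\,\mathrm{KL}(P_{Y|X=x}\|q)$, where $q$ ranges over distributions on $\cX$. Minimizing over each $P_{Y|X=x}$ separately gives
\[
G(z)=\max_{0\le\lambda\le\Lambda}\ \min_q\ \sum_x z_x\Big(\frac1\gamma-\log\sum_y q(y)\,2^{\lambda(D-d(x,y))}\Big).
\]
Each coefficient in parentheses has absolute value at most $L$. Maxima and minima of $L$-Lipschitz functions are $L$-Lipschitz.
\end{proof}

In particular, every transitional type $v$ satisfies
\begin{equation}\label{eq:shell}
\gamma-L<G(v)\le\gamma\qquad\text{and}\qquad \gamma/L-1<|v|\le\gamma^2,
\end{equation}
where the second pair of bounds follows from $|v|/\gamma\le G(v)\le L|v|$.

Now let $S_m$ be the partial sums of i.i.d.\ variables with mean $\mu$, variance $\sigma^2$ and values in an interval of length $w$. Hoeffding's inequality \cite{hoeffding} bounds each of $\PP(\pm(S_m-m\mu)\ge s)$, for $s\ge0$, by $e^{-2s^2/(mw^2)}$. If $\sigma>0$, the Berry--Esseen theorem \cite[Ch.~XVI.5]{feller} gives a constant $c$ such that
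\begin{equation}\label{eq:BE}
\left|\PP(S_m>u)-Q\Big(\frac{u-m\mu}{\sigma\sqrt m}\Big)\right|\le\frac{c}{\sqrt m}\qquad\text{for all $u$ and all $m\ge1$}.
\end{equation}

\begin{Lemma}[Running Maximum, cf.\ \cite{rogozin}]\label{lem:walk}
Suppose that the steps lie in $[-b,b]$, that $\mu>0$ and $\sigma\ge0$, and let $\epsilon\in(0,1)$. There is a constant $B$ such that, for all large $n$,
\[
\PP\Big(\max_{m\le n}S_m>n\mu+\sigma\sqrt n\,Q^{-1}(\epsilon)+B\Big)\le\epsilon-\frac1{\sqrt n}.
\]
\end{Lemma}

\begin{proof}
If $\sigma=0$, the probability vanishes with $B=0$. Otherwise let $B\ge0$ and put $u=n\mu+\sigma\sqrt n\,Q^{-1}(\epsilon)+B$, so that $u\ge n\mu/2$ for large $n$. Suppose that the walk first exceeds $u$ at a time $m\le n$ and that $S_n\le u$. Then $u<S_m\le u+b$, $u/b<m<n$ and $S_n-S_m<0$. By independence,
\[
\PP\Big(\max_{m\le n}S_m>u\Big)\le\PP(S_n>u)+\sum_{u/b<m<n}\PP(u<S_m\le u+b)\,\PP(S_{n-m}<0).
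\]
By \eqref{eq:BE}, the first factor of each summand is at most $(b/\sigma+2c)/\sqrt m$, and $m>n\mu/(2b)$. By Hoeffding's inequality, the second factors add up to at most $\sum_{j\ge1}e^{-j\mu^2/(2b^2)}<\infty$. Applying \eqref{eq:BE} to $S_n$ as well, we get
\[
\PP\Big(\max_{m\le n}S_m>u\Big)\le Q\Big(Q^{-1}(\epsilon)+\frac{B}{\sigma\sqrt n}\Big)+\frac{c'}{\sqrt n},
\]
where $c'$ does not depend on $B$ or $n$. Since $Q$ has a strictly negative derivative at $Q^{-1}(\epsilon)$, any large enough fixed $B$ proves the claim.
\end{proof}

\section{Proof of Theorem}\label{sec:proof}

\subsection{Threshold Design}\label{sec:threshold}
Put $a=(k+1)L$ and let $\gamma\ge2a$ be large. By \eqref{eq:shell}, every transitional type is long enough for \eqref{eq:cover} to apply, so
\[
|\cD|\le\sum_{v\in\cA}|v|^\Upsilon\,2^{G(v)-|v|/\gamma}\le2^\gamma\sum_{v\in\cA}|v|^\Upsilon\,2^{-|v|/\gamma}.
\]
The unit cubes $v+[0,1)^k$, $v\in\cA$, are disjoint. By Lemma~\ref{lem:lip} and \eqref{eq:shell}, they lie in the shell $\{z\in[0,\infty)^k:|G(z)-\gamma|\le a\}$. A point $z$ in the cube of $v$ has $|v|\le|z|\le|v|+k$. Since $\gamma\ge k$, this gives $|v|^\Upsilon2^{-|v|/\gamma}\le2|z|^\Upsilon2^{-|z|/\gamma}$.

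We integrate over the shell in the coordinates $z=t\theta$, where $t=|z|$ and $\theta$ is a probability vector. Then $dz=t^{k-1}\,dt\,d\theta$, where $d\theta=d\theta_1\cdots d\theta_{k-1}$ has total mass at most one. As $G(t\theta)=tG(\theta)$ and $G(\theta)>0$,
\begin{align*}
|\cD|&\le2^{\gamma+1}\int\!\!\int_{(\gamma-a)/G(\theta)}^{(\gamma+a)/G(\theta)}t^{\Upsilon+k}\,2^{-t/\gamma}\,\frac{dt}{t}\,d\theta\\
&\le2^{\gamma+1}\Big(\sup_{t>0}t^{\Upsilon+k}\,2^{-t/\gamma}\Big)\ln\frac{\gamma+a}{\gamma-a}
\ \le\ C_1\,2^\gamma\,\gamma^{\Upsilon+k-1}.
\end{align*}
In the last step, the supremum is a constant times $\gamma^{\Upsilon+k}$ and the logarithm is at most $4a/\gamma$. The constant $C_1\ge1$ depends only on $k$, $L$ and $\Upsilon$. Hence $|\cD|\le M$ for large $M$ if
\begin{equation}\label{eq:gamma}
\gamma=\log M-(\Upsilon+k-1)\log\log M-\log C_1.
\end{equation}

\subsection{Coding Rate Analysis}
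Fix $P\in\cP$, and write $R=R(P,D)$ and $\sigma=\sigma(P,D)$. The random walk
\[
S_m=\sum_{i=1}^m\big(R+R'(X_i)-\EE R'(X_1)\big)
\]
has bounded steps with mean $R$ and variance $\sigma^2$.

Let $2\le n\le\gamma^2$. By Hoeffding's inequality, each coordinate of $V_m/m-P$ exceeds $\sqrt{(\ln n)/m}$ in absolute value with probability at most $2/n^2$. So, outside an event of probability at most $2k/n$,
\begin{equation}\label{eq:typical}
m\,\|V_m/m-P\|^2\le k\log n\qquad\text{for all }1\le m\le n.
\end{equation}
Suppose that \eqref{eq:typical} holds and $\tau<n$. By \eqref{eq:shell} we have $\tau>\gamma/L-1$, so $\|V_\tau/\tau-P\|^2=\cO((\log\gamma)/\gamma)$. For large $\gamma$ we may therefore apply \eqref{eq:taylor} to $V_\tau/\tau$, which gives
\[
\gamma-L<G(V_\tau)\le S_\tau+kC_H\log n+n/\gamma.
\]
Consequently,
\begin{equation}\label{eq:overflow}
\PP(\tau<n)\le\frac{2k}{n}+\PP\Big(\max_{m\le n}S_m>t_n\Big),\qquad t_n:=\gamma-L-\frac n\gamma-kC_H\log n.
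\end{equation}

Suppose first that $R>0$. Take $B$ from Lemma~\ref{lem:walk}, and let $n$ be the largest integer with
\begin{equation}\label{eq:n}
nR+\sigma\sqrt n\,Q^{-1}(\epsilon)+B\le t_n.
\end{equation}
Then $n\sim\gamma/R$ as $M\to\infty$. By \eqref{eq:overflow} and Lemma~\ref{lem:walk}, for large $M$,
\[
\PP(\tau<n)\le\frac{2k}{n}+\epsilon-\frac1{\sqrt n}\le\epsilon.
\]
Both sides of \eqref{eq:n} change by $\cO(1)$ when $n$ increases by one, so by maximality they differ by $\cO(1)$. We also have $n/\gamma=\cO(1)$ and $\log n=\log\log M+\cO(1)$. Substituting \eqref{eq:gamma} gives
\[
\log M=nR+\sigma\sqrt n\,Q^{-1}(\epsilon)+C\log\log M+\cO(1).
\]
In particular, $1/n=(R/\log M)\big(1+\cO(1/\sqrt{\log M})\big)$. Dividing the last display by $n$ yields
\[
\frac{\log M}{n}=R+\sigma\sqrt{\frac{R}{\log M}}\,Q^{-1}(\epsilon)+CR\,\frac{\log\log M}{\log M}+\cO\left(\frac1{\log M}\right),
\]
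and the theorem follows from \eqref{eq:reduction}.

Suppose now that $R=0$. Then $P$ minimizes $R(\cdot,D)$ over the simplex, so $R'$ is constant on the support of $P$ and $S_m=0$ almost surely. For $n=\lfloor\gamma^2/2\rfloor$ and large $M$ we have $t_n>0$, so \eqref{eq:overflow} gives $\PP(\tau<n)\le2k/n\le\epsilon$. By \eqref{eq:reduction} the rate is $\cO(1/\log M)$, which is the claim in this case. \qed

\begin{Remark}
The bound also holds for any other encoder that ends its phrase at a transitional type, since no such phrase is shorter than $\tau$. This includes the rule analyzed in \cite[Sec.~6.2]{iri}, which cuts the stream where the threshold is first crossed. Moreover, $t_n$ increases with $\gamma$. So the bound persists if \eqref{eq:gamma} is replaced by any larger threshold for which $|\cD|\le M$.
\end{Remark}

\section{Conclusion}\label{sec:conclusion}
Under (A1) and (A2), the third-order bound stated in \cite{iri} holds for the transitional-type code once $1/\gamma$ is added to the empirical rate. The part $\Upsilon+k-1$ of the coefficient comes from integrating over a thin shell, and the rest comes from the Taylor remainder. We do not claim that this coefficient is optimal.

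\appendix

\section{Proof of the Type Covering Lemma}\label{app:cover}
This is the standard rounding and random coding argument. All implied constants depend only on $k$.

Let the channel $W$ attain $R(v/n,D)$, and put $\alpha_{xy}=v_xW(y|x)$. In each row $x$, round all entries down and add the removed mass to an entry $y$ that minimizes $d(x,y)$. The resulting integer array $\beta$ has row sums $v_x$ and satisfies
\[
\sum_{x,y}\beta_{xy}\,d(x,y)\le nD,\qquad\sum_{x,y}|\alpha_{xy}-\beta_{xy}|\le2k^2.
\]
With $\psi(s)=s\log s$, the mutual information of the joint distribution $\beta/n$ is given by
\[
nI(\beta/n)=\sum_{x,y}\psi(\beta_{xy})-\sum_y\psi\Big(\sum_x\beta_{xy}\Big)-\sum_x\psi(v_x)+\psi(n),
\]
and likewise for $\alpha$. Since $|\psi(s)-\psi(s')|\le|s-s'|\log(en)+1$ on $[0,n]$, we get
\[
nI(\beta/n)\le nR(v/n,D)+4k^2\log n+\cO(1).
\]

Draw a word with i.i.d.\ letters from the $y$-marginal of $\beta/n$, and fix $x^n$ of type $v$. By the method of types \cite[Lemmas 2.5 and 2.6]{ck}, the pair has joint counts $\beta$ with probability at least $\pi:=(n+1)^{-k^2}2^{-nI(\beta/n)}$. In that case the word covers $x^n$. After $N=\lceil(n\ln k+1)/\pi\rceil$ independent draws, the expected number of uncovered sequences of type $v$ is at most $k^ne^{-N\pi}<1$. So some set of at most $N=\cO(n^{5k^2+1})\,2^{nR(v/n,D)}$ words covers the type class. This gives \eqref{eq:cover} with $\Upsilon=5k^2+2$ for large $n$. \qed

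\section{Remarks on the Original Construction}\label{app:original}
The proof above does not use this appendix. It explains where we depart from \cite{iri}.

\paragraph{Without the offset, the dictionary is infinite.}
Drop the term $1/\gamma$ from \eqref{eq:G}, and suppose that $R(p,D)>0$ for some $p$. Take a stream that starts with $N$ equal letters and whose empirical distribution tends to $p$. Along it, $G$ is zero up to time $N$ and then tends to infinity, because $R(\cdot,D)$ is continuous by Lemma~\ref{lem:lip}. So for every $\gamma>0$ and every $N$ there is a transitional type of length at least $N$. The dictionary in \cite[Eq.~(4)]{iri} thus has words of infinitely many lengths, and the length bound in \cite[Corollary 5]{iri} fails.

\paragraph{Stopping at the first match is not enough.}
Take binary Hamming distortion with $0<D<1/2$, and let $h$ be the binary entropy function. The alternating stream reaches a nearly balanced transitional type of length $n_1=\gamma/(1-h(D))+\cO(1)$. Use as its covering the union of the coverings of all $n_1+1$ types of that length. This respects \eqref{eq:cover} with $\Upsilon+2$ in place of $\Upsilon$. An encoder that stops at the first match with any dictionary word now stops by time $n_1$ on every stream. Its rate is at least $1-h(D)-o(1)$, whereas $R(P,D)<1-h(D)$ for every nonuniform $P$.

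\paragraph{The thresholded quantity is not monotone.}
In the same example, consider a long sequence in which one letter has a fixed frequency strictly between $2^{-h(D)}$ and $1-D$. Appending that letter decreases $|v|R(v/|v|,D)$. So a stream can cross the threshold before time $n$ and be below it at time $n$. The chain leading to \cite[Eq.~(26)]{iri} omits this event, and Lemma~\ref{lem:walk} accounts for it.

\end{document}
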